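# Blame Convexity! Shortcut Learning under Margin Control when the Stable Feature Varies in Strength

Claude

*Autonomous unpublished manuscript*

## Abstract

Margin control trains a classifier with a loss that pulls all margins toward a common value. In the linear perception task of Puli et al. (2023), it recovers the stable feature as soon as one training sample contradicts the shortcut. However, that task gives the stable feature the same magnitude in every sample. How many contradicting samples are needed when the feature still determines the label, but its magnitude varies by a fraction $\sigma$? With $n$ samples and $d\ll n$ noise dimensions, we show that convex losses have a sharp threshold at $\sigma^2d/(8\log(n/d))$ such samples. Below it, no convex loss with weight decay beats chance on the worst group, even with group annotations. Above it, a pinball loss reaches perfect accuracy without annotations. Convexity is the obstacle: after truncating the pinball loss, its global minimizers need only about $d^3/n^2$ contradicting samples. One sample then suffices once $n$ exceeds $d^{3/2}$ by logarithmic factors. We prove a matching lower bound, up to logarithms, for two broad classes of non-convex objectives.

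## 1 Introduction

A shortcut is a feature that agrees with the label on most training samples but need not do so at test time. In a perception task, a *stable* feature determines the label, so the shortcut is redundant. Models use it anyway. They fit the *shortcut group*, where it agrees with the label, and memorize the remaining *leftover group* (Sagawa et al., 2020b).

Puli et al. (2023) trace this behavior to margin maximization. They propose margin control (MARG-CTRL), a family of losses that decrease up to a target margin and increase beyond it. Their guarantee concerns a linear task with more samples than dimensions. There, a classifier with equal margins on all training samples uses only the stable feature, and the proof needs just one leftover sample.

That guarantee relies on one coordinate of the input being exactly the label. Real stable features vary in strength. A bird may fill more or less of an image and still be unmistakable. A linear model that reads such a feature has unequal margins, while a model that reads the shortcut and memorizes a few exceptions can have nearly equal ones. The question is, how many leftover samples does the best margin loss need once the stable feature varies?

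We first answer this for convex losses. Below an explicit threshold, every classifier that beats chance on both groups is dominated by one that ignores the stable feature. The second classifier has smaller norm, and on each group it does at least as well under all convex losses at once. Above the same threshold, a pinball loss succeeds.

Next, we show that a non-convex MARG-CTRL loss can need polynomially fewer leftover samples. For example, when $n=d^{8/5}$, convex losses need about $\sigma^2d/(4.8\log d)$ of them, and a truncated pinball loss needs one. The data are linearly separable and have no label noise. All results concern global minimizers; we do not give an efficient algorithm for the non-convex loss.

## 2 Shortcut learning in perception tasks due to convex losses

**Setup.** Let $y$ be uniform on $\{-1,1\}$, let $z\in\{-1,1\}$ be the shortcut, and let
$$
x=[\,Bz,\ \ t\,y,\ \ \delta\,],\qquad \delta\sim\mathcal N(0,I_d),\qquad B>0. \tag{1}
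$$
The strength $t$ has mean $1$. It has a fixed density on $[1-\sigma,1+\sigma]$, bounded above and away from zero, with $0<\sigma<1/2$. The variables $t$, $\delta$ and $(y,z)$ are independent. The sign of the second coordinate equals $y$, so the stable feature is perfect. Setting $t\equiv1$ gives the task of Puli et al., except that our $d$ counts only noise coordinates.

The training set has a leftover group $L$ of $k$ independent samples with $z=-y$, and a shortcut group $S$ of $N=n-k$ independent samples with $z=y$. We take limits with
$$
n/d\to\infty,\qquad d/\log(n/d)\to\infty,\qquad 1\le k\le d. \tag{2}
$$
The model is therefore far from overparameterized. "With high probability" (w.h.p.) means with probability tending to $1$.

We write the weight vector $w=[u/B,\,a,\,v]$ as $(u,a,v)$. With $g_i=y_i\delta_i$, its training margins are
$$
m_i(w)=\pm u+at_i+\langle v,g_i\rangle ,
$$
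with $+$ on $S$ and $-$ on $L$. Its worst-group test accuracy is
$$
\operatorname{acc}(w)=\Pr\big(at-|u|+\|v\|G>0\big),\qquad G\sim\mathcal N(0,1).
$$
Call $w$ **$\epsilon$-good** if $\operatorname{acc}(w)\ge\frac12+\epsilon$, and **blind** if $a=0$. A blind classifier ignores the stable feature and has $\operatorname{acc}(w)\le\frac12$.

A **MARG-CTRL loss** is a function $\ell:\mathbb R\to\mathbb R$ that is non-increasing up to a target $b>0$ and non-decreasing afterwards. Three quantities recur:
$$
\theta=\sqrt{2\log(n/d)},\qquad \kappa=\frac dn\log\frac nd,\qquad k^*=\frac{\sigma^2d}{8\log(n/d)}=\frac{\sigma^2 d}{4\theta^2}.
$$

### 2.1 A sharp threshold for convex losses

Without tuning, margin control fails throughout regime (2).

**Proposition 1.** *Fix $\epsilon>0$ and a MARG-CTRL loss whose only minimizer is $b$. W.h.p., every $\epsilon$-good classifier has larger training loss than the pure shortcut $(b,0,0)$.*

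This covers the four losses of Puli et al. at fixed hyperparameters. We therefore let the loss depend on $n,d,k$ and $\sigma$. In the next theorem it may also depend on the group and on the training data.

**Theorem 1.** *Fix $\epsilon\in(0,\frac12)$ and let $k\le(1-\epsilon)k^*$. W.h.p., for every $\epsilon$-good $w$ there is a blind $w'$ such that, for all convex $\ell:\mathbb R\to\mathbb R\cup\{\infty\}$,*
$$
\sum_{i\in S}\ell(m_i(w'))\le\sum_{i\in S}\ell(m_i(w)),\qquad
\sum_{i\in L}\ell(m_i(w'))\le\sum_{i\in L}\ell(m_i(w)).
$$
*If $B\ge3$, then also $\|w'\|<\|w\|$.*

All proofs are in Appendix A. For intuition, take $w=(u,1,0)$. Its mean margins on the two groups are about $1+u$ and $1-u$. A blind classifier matches the first mean by giving the shortcut weight $1+u$. To match the second, it must raise each leftover margin by $2$, which takes noise weights of norm about $2\sqrt{k/d}$.

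These weights can be chosen to move no margin in $S$ by more than about $2\theta\sqrt{k/d}$. The stable feature moves those margins by up to $\sigma$. The two amounts agree at $k=k^*$. Below $k^*$, memorization gives the more uniform margins, both in the bulk and at the extremes.

The theorem has three consequences.

**First, group annotations do not rescue convex losses.** Consider an objective
$$
\Psi\Big(\sum_{i\in S}\ell_S(m_i),\ \sum_{i\in L}\ell_L(m_i)\Big)+\lambda\|w\|^2 ,
$$
where $\ell_S,\ell_L$ are convex and $\Psi$ is non-decreasing in each argument. This includes log-loss, spectral decoupling (Pezeshki et al., 2021), the $\sigma$-stitch loss and label smoothing. It also includes reweighting, group DRO (Sagawa et al., 2020a), and logit offsets or temperatures for the two groups. Suppose the objective attains a finite minimum. If $\lambda>0$ and $B\ge3$, no minimizer is $\epsilon$-good. If $\lambda=0$, every $\epsilon$-good minimizer ties with a blind one.

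**Second, the one-sample guarantee is fragile.** Any fixed $\sigma>0$ raises the requirement from one leftover sample to order $d/\log(n/d)$. This is comparable to the range $k\lesssim d/\log n$ in which Puli et al. prove that max-margin classification fails.

**Third, rescaling the inputs does not help.** The two loss inequalities involve only the attainable margin vectors. They hold for every $B$ and survive any invertible linear preprocessing.

The constant in $k^*$ is exact. It is attained by the pinball loss (Koenker and Bassett, 1978; Huang et al., 2014),
$$
\ell_\tau(m)=(1-m)_++\tau\,(m-1)_+ .
$$

**Theorem 2.** *Fix $\epsilon>0$ and let $k\ge(1+\epsilon)k^*$. Set*
$$
\gamma=\frac{1+(1+\epsilon)^{-1/2}}{\sigma},\qquad \tau=(\gamma-1)\frac{k}{N}.
$$
*W.h.p., every minimizer of $\sum_i\ell_\tau(m_i(w))$ has $\operatorname{acc}(w)=1-o(1)$.*

This objective is a linear program. It uses the size of the leftover group, through one hyperparameter, but not its membership.

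## 3 Toward margin control with few leftover samples

Theorem 1 works because convex losses reward concentrated margins. The stable feature has another property that a loss could reward: its margins end at a hard edge, and weight on Gaussian noise blurs that edge. To detect the edge, we use the truncated pinball loss of Shen et al. (2017),
$$
\ell_{\tau,\omega}(m)=(1-m)_++\tau\min\{(m-1)_+,\ \omega\}.
$$
This is a MARG-CTRL loss. Like the $\sigma$-damp loss of Puli et al., it is bounded to the right of its target.

For any loss, let $\mathcal L_q(w)$ be the total training loss after discarding the $q$ smallest per-sample losses of $w$. The ordinary objective is $\mathcal L_0$. We allow $q>0$ for comparison with the lower bound in Section 4.

**Theorem 3.** *Fix $A\ge0$ and then a sufficiently large constant $C_1$. Use the loss $\ell_{\tau,\omega}$ with $\tau=1/n$ and $\omega=C_1\kappa$, and let $0\le q\le\lceil An\kappa\rceil$. Suppose that*
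$$
\frac{k\,n^2}{d^3\log^3(n/d)}\to\infty .
$$
*W.h.p., every minimizer of $\mathcal L_q$ has $\operatorname{acc}(w)=1-o(1)$. So does every $w$ whose objective is at most that of the stable classifier $(0,\frac1{1-\sigma},0)$.*

The left branch of the loss acts as a wall near $1$. The right branch rewards margins within $\omega$ of the wall and treats all larger margins alike. The stable classifier collects this reward on order $n\omega$ samples.

A competitor must place about as many margins just above the wall, and none far below it. Overfitting accounts for only $O(n\kappa)$ samples, so its population margins must also have a sharp edge. This forces $\|v\|=O(\omega\theta)$, far below the norm $\sqrt{k/d}$ that memorization requires.

**In particular, one leftover sample suffices when $n/(d\log d)^{3/2}\to\infty$, while the convex threshold $k^*$ tends to infinity.**

## 4 Limits of non-convex margin control

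Can a different well shape improve on $d^3/n^2$? The next theorem rules this out for two classes of objectives.

**Theorem 4.** *Fix $\epsilon\in(0,\frac12)$ and let $k\le d^3\log(n/d)/n^2$. There is a constant $A$ such that, with $q=\lceil An\kappa\rceil$, the following holds w.h.p. for every MARG-CTRL loss $\ell$, with target $b$, and every $\epsilon$-good $w$.*

*(a) There is a blind $w'$ whose largest training loss is at most the $q$-th smallest training loss of $w$. In particular, $\mathcal L_q(w')\le\mathcal L_q(w)$.*

*(b) If $\ell$ is convex on $[b(1-20\kappa),\,b(1+20\kappa)]$, there is a blind $w'$ with $\mathcal L_0(w')\le\mathcal L_0(w)$.*

Theorem 3 tolerates the trimming in (a), and its loss satisfies (b) when $C_1\ge20$. **For both classes, the required number of leftover samples is $d^3/n^2$ up to logarithmic factors.**

One case remains open: untrimmed losses that are non-convex within relative distance $20\kappa$ of their target. By (a), any preference such a loss has for the stable feature comes entirely from the $O(d\log(n/d))$ best-fit samples.

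## 5 Related work

The task, the two groups and MARG-CTRL are due to Puli et al. (2023). Comparing a stable classifier with one that memorizes the minority goes back to Sagawa et al. (2020b). These works compare weight norms, which suits max-margin classification. We compare whole margin vectors by majorization, which treats all convex losses together. Chaudhuri et al. (2023) show that the tails of the data govern max-margin classifiers under imbalance. Extremes play a similar role in our constant.

The closest negative result on margin control that we know is by Lim et al. (2025). At the population level, they show that within-cluster variance tilts the squared-loss solution toward large clusters, and that strong spectral decoupling inherits this tilt. Proposition 1 is in that spirit. Theorems 1 and 2 go further by covering every tuned or group-dependent convex loss and locating the threshold in $k$.

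Beck et al. (2026) show that, on a Gaussian population, convex logit regularization selects Fisher's discriminant whatever the regularizer. They compare Gaussian margin laws with equal means and different spreads, a population analogue of our comparison. In our task, the shape of the loss decides between chance and perfect accuracy. Holstege et al. (2026) rewrite whitened max-margin classification as minimizing $\sum_i m_i^2$ subject to $m_i\ge1$. On the covariates (1), that program is a convex loss covered by Theorem 1.

Kini et al. (2021) and Behnia et al. (2022) show that group-dependent logit adjustments can help overparameterized models. Theorem 1 gives a limit on such adjustments that holds even when $d\ll n$.

Non-convex losses are known to beat all convex ones under label noise (Long and Servedio, 2010; Diakonikolas et al., 2020). There, the benefit comes from limiting the influence of badly misclassified points. Our labels are clean, and the useful truncation is on the correctly classified side.

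## 6 Discussion

When a perfect stable feature varies in strength, uniform margins no longer identify it. Below $k^*$, the shortcut together with memorization produces margins that every convex loss finds at least as good. A non-convex loss can avoid this by rewarding a sharp edge in the margin distribution.

Optimization is the main open issue. The objective in Theorem 3 is unchanged by linear mixing of the inputs. On the shortcut group, it can therefore tell the stable feature from noise only through its non-Gaussian law. This resembles non-Gaussian component analysis, which shows gaps between statistical and computational sample sizes (Dudeja and Hsu, 2024). The resemblance suggests that the rate $d^3/n^2$ may be hard to attain efficiently, but we have not proved that.

Our results are asymptotic, and the error terms decay slowly in $n/d$. They concern linear models and Euclidean weight decay. They do not cover class-dependent losses, or penalties such as $\ell_1$ that exploit a known coordinate system.

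## Appendix A: Proofs of Proposition 1 and Theorems 1–4

### A.1 Helper lemmas

We use three published results.

**Relative deviations** (Vapnik and Chervonenkis; see Boucheron et al., 2005, Theorem 5.1). Let $P_N$ be the empirical law of $N$ i.i.d. draws from $P$. For a class of sets with growth function $\mathbb S$, with probability at least $1-2\alpha$, every set $H$ in the class satisfies
$$
|P(H)-P_N(H)|\le2\sqrt{\max\{P(H),P_N(H)\}\,\frac{\log\mathbb S(2N)+\log(4/\alpha)}{N}} .
$$

**Gaussian min-max inequality** (Gordon; see Thrampoulidis et al., 2015, Theorem 3). Let the matrix $W$ and the vectors $Z',Z''$ have independent standard normal entries, and let $\psi$ be continuous. With $\lambda$ and $p$ ranging over unit spheres,
$$
\Pr\Big(\min_\lambda\max_p\ [\lambda^\top Wp+\psi(\lambda)]<0\Big)\le2\Pr\Big(\min_\lambda\max_p\ [\langle Z',\lambda\rangle+\langle Z'',p\rangle+\psi(\lambda)]\le0\Big).
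$$

**Majorization** (Hardy, Littlewood and Pólya; see Marshall et al., 2011). Suppose $X,X'\in\mathbb R^N$ have equal sums and $\sum_i(X_i'-x)_+\le\sum_i(X_i-x)_+$ for all real $x$. Then $X'=\Pi X$ for a doubly stochastic matrix $\Pi$. Hence $\sum_i\ell(X_i')\le\sum_i\ell(X_i)$ for every convex $\ell$.

**Conventions.** All $o(\cdot)$ bounds hold w.h.p., uniformly over the classifiers under discussion. Constants may depend on $\epsilon$ and the law of $t$. We write $r=\|v\|$, and $\bar t_S,\bar g_L,\bar m_S$ and so on for group averages. For $\eta>0$, let
$$
\pi(\eta)=\min\{\Pr(t\ge1+\sigma-\eta),\ \Pr(t\le1-\sigma+\eta)\}>0 .
$$

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$. Since $\kappa=\frac{\theta^2}{2}e^{-\theta^2/2}$, the usual Gaussian tail bounds give
$$
\bar\Phi(\theta)\le\kappa\ \text{ for large }n,\qquad \bar\Phi(\theta-c)/\kappa\to\infty\ \text{ for each fixed }c>0. \tag{3}
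$$

By (2), both $d^{-1/2}$ and $k/N$ are $o(1/\theta)$. Chebyshev's inequality, applied to sample means and $\chi^2_d$ variables, then gives
$$
\begin{gathered}
\bar t_S=1+O_P(N^{-1/2}),\qquad \bar t_L=1+O_P(k^{-1/2}),\qquad \|\bar g_S\|=o(1),\\
\max\{\|\bar g_L\|,\ \|\bar g_S+\bar g_L\|\}\le\sqrt{d/k}\,\big(1+o(1/\theta)\big).
\end{gathered} \tag{4}
$$

From now on, $P$ is the law of $(t,g)$ and $P_N$ is its empirical law on $S$.

**Lemma 1.** *There is an absolute constant $C\ge1$ such that, w.h.p., every set $H=\{(t,g):at+\langle v,g\rangle\in I\}$, with $I$ an interval or half-line, satisfies*
$$
P(H)\le2P_N(H)+C\kappa,\qquad P_N(H)\le2P(H)+C\kappa,\qquad |P(H)-P_N(H)|\le\sqrt{C\kappa}.
$$

*Proof.* Each $H$ is an intersection of two halfspaces of $\mathbb R^{d+1}$. Sauer's lemma gives $\log\mathbb S(2N)\le2(d+2)\log\frac{2eN}{d+2}$. Taking $\alpha=e^{-d}$ yields $|P-P_N|\le\sqrt{C\kappa\max\{P,P_N\}}$. This gives the third bound directly, and the first two through $\sqrt{xy}\le(x+y)/2$. ∎

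Because Lemma 1 is uniform, it applies to classifiers that depend on the data.

**Lemma 2.** *If $w$ is $\epsilon$-good, then $a>0$, $|u|\le\frac32a$ and $r\le a/\epsilon$.*

*Proof.* Accuracy above $\frac12$ requires $at>|u|$ for some $t\in[\frac12,\frac32]$. This gives the first two claims. If $r>0$, then $\epsilon\le\Phi(\frac{3a}{2r})-\frac12\le a/r$. ∎

**Lemma 3.** *There is a constant $C_2$ such that the following holds w.h.p. for every $\epsilon$-good $w$. Any closed interval with endpoints $y_1,y_2$ satisfying $y_1y_2>0$ contains fewer than $C_2n\big(|\log(y_2/y_1)|+\kappa\big)$ training margins of $w$.*

*Proof.* The claim is invariant under positive scaling, so take $a=1$. By Lemma 2, $|u+t|\le3$ and $r\le1/\epsilon$. Let $f$ be the density of $t$. The density of $u+t+rG$ at $y\neq0$ is at most
$$
\|f\|_\infty\Pr(r|G|\ge|y|-3)\le\|f\|_\infty\,\frac{\max\{6,2/\epsilon\}}{|y|}.
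$$
The last step is trivial for $|y|\le6$ and follows from Markov's inequality otherwise. Integrate over the interval and apply Lemma 1 to count the margins from $S$. The group $L$ adds at most $k\le n\kappa$ margins. ∎

### A.2 Memorizing the leftover group with little effect on the shortcut group

The minimum-norm memorizing vector moves some margin in $S$ by about $\sqrt{2\log n}$ times its norm. A small correction reduces this factor to $\theta$.

**Lemma 4.** *Suppose $k\le d/\theta^2$. W.h.p., there is $v^\circ\in\mathbb R^d$ such that*

1. *$\langle v^\circ,g_i\rangle=1$ for all $i\in L$, and $\sum_{i\in S}\langle v^\circ,g_i\rangle=0$;*
2. *$\|v^\circ\|\le\sqrt{k/d}\,(1+o(1/\theta))$;*
3. *$|\langle v^\circ,g_i\rangle|\le\theta\|v^\circ\|$ for all $i\in S$.*

*Proof.* Let $G_L$ and $G_S$ be the matrices whose rows are the $g_i$ in each group. Let $v_0$ be the minimum-norm solution of $G_Lv=\mathbf 1$. Then $\|v_0\|^2=\mathbf 1^\top(G_LG_L^\top)^{-1}\mathbf 1$ has the law of $k/\chi^2_{d-k+1}$. Therefore
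$$
\|v_0\|=\sqrt{k/d}\,\big(1+O(\theta^{-2})+O_P(d^{-1/2})\big)=\sqrt{k/d}\,(1+o(1/\theta)).
$$

Condition on $G_L$, and let the columns of $U$ be an orthonormal basis of $\ker G_L$. Since $v_0\perp\ker G_L$, the vector $Z=G_Sv_0/\|v_0\|$ and the matrix $W=G_SU$ have independent standard normal entries. Define
$$
\mathcal C=\{x\in\mathbb R^N:\ \|x\|_\infty\le\theta,\ \mathbf 1^\top x=0\}.
$$
It suffices to find $p$ with $\|p\|\le1$ and $Z+Wp/\theta\in\mathcal C$. Indeed, $v^\circ=v_0+\|v_0\|Up/\theta$ then satisfies
$$
G_Lv^\circ=\mathbf 1,\qquad G_Sv^\circ\in\|v_0\|\,\mathcal C,\qquad \|v_0\|\le\|v^\circ\|\le\|v_0\|\sqrt{1+\theta^{-2}} .
$$

**Reduction to a distance bound.** Suppose no such $p$ exists. Strict separation of compact convex sets gives a unit vector $\lambda$ with
$$
\|W^\top\lambda\|+\theta\Big(\max_{x\in\mathcal C}\langle\lambda,x\rangle-\langle\lambda,Z\rangle\Big)<0 .
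$$
Apply the Gaussian min-max inequality conditionally on $Z$, and put $V=Z-Z'/\theta$. For unit $\lambda$ we have $\langle\lambda,V\rangle-\max_{x\in\mathcal C}\langle\lambda,x\rangle\le\operatorname{dist}(V,\mathcal C)$. So the probability that no $p$ exists is at most
$$
2\Pr\big(\|Z''\|\le\theta\operatorname{dist}(V,\mathcal C)\big). \tag{5}
$$
Here $Z''\in\mathbb R^{d-k}$, so $\|Z''\|=(1+o(1))\sqrt d$.

**Bounding the distance.** The entries of $V$ are i.i.d. $\mathcal N(0,1+\theta^{-2})$. Clip them at $\pm(\theta-1/\theta)$. Measured in standard deviations, the clipping level $s$ satisfies
$$
s^2\ge(\theta^2-2)(1-\theta^{-2})\ge\theta^2-3 .
$$
Since $\mathbb E(G-s)_+^2\le2\varphi(s)/s^3$, clipping moves $V$ by expected squared distance $O(ne^{-\theta^2/2}/\theta^3)=O(d/\theta^3)$.

The clipped entries are symmetric, so their average is $O_P(N^{-1/2})$. This is at most $1/\theta$ in absolute value w.h.p. Subtracting it gives a point of $\mathcal C$, at a further distance $O_P(1)$. Hence
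$$
\theta\operatorname{dist}(V,\mathcal C)=O_P\big(\sqrt{d/\theta}+\theta\big)=o(\sqrt d),
$$
and (5) tends to zero. ∎

### A.3 Convex losses prefer a blind classifier: proof of Theorem 1

Scaling $w$ and $w'$ by the same positive number preserves the claim. By Lemma 2 we may therefore take $a=1$, $|u|\le\frac32$ and $r\le R:=1/\epsilon$. Lemma 4 applies because $k^*\le d/\theta^2$.

**The blind classifier.** Define
$$
D=\bar m_S+\bar m_L=\bar t_S+\bar t_L+\langle v,\bar g_S+\bar g_L\rangle,\qquad v'=Dv^\circ,\qquad w'=(\bar m_S,\,0,\,v').
$$
Every leftover margin of $w'$ equals $-\bar m_S+D=\bar m_L$. Jensen's inequality gives the claim for $L$.

Fix $\eta>0$ with $\sigma\sqrt{1-\epsilon}<\sigma-3\eta$. The assumption on $k$ says that $2\sqrt{k/d}\le\sigma\sqrt{1-\epsilon}/\theta$. By (4) and Lemma 4,
$$
\|v'\|\le r+2\sqrt{k/d}+o(1/\theta)\le r_1:=r+\frac{\sigma-3\eta}{\theta}. \tag{6}
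$$
Also $|\bar m_S|\le\frac52+o(1)$. For $B\ge3$, this proves the norm claim:
$$
\|w'\|^2\le\tfrac{25}{36}+r^2+o(1)<1+r^2\le\|w\|^2 .
$$

It remains to treat $S$, where both classifiers have mean margin $\bar m_S$. Put $\xi=t-1$. The centered margins are
$$
X_i=\xi_i+\langle v,g_i\rangle-\mu,\qquad X_i'=\langle v',g_i\rangle,
$$
where $\mu=\bar\xi_S+\langle v,\bar g_S\rangle=o(1)$. Let $T(y)$ and $T'(y)$ be the fractions of $i\in S$ with $X_i>y$ and $X_i'>y$, respectively. We will show that
$$
\int_x^\infty T'(y)\,dy\le\int_x^\infty T(y)\,dy\qquad\text{for all }x\ge0. \tag{7}
$$

**Comparing the tails.** For fixed $c>0$, the ratio $\bar\Phi(s-c)/\bar\Phi(s)$ tends to infinity with $s$. So there is a constant $K>0$ such that
$$
Q(s):=\pi(\eta)\,\bar\Phi(s-\eta/R)\ge8\bar\Phi(s)\qquad\text{for all }s\ge K.
$$
Let $y=sr_1$ with $s\ge K$. If $s\ge\theta$, then $T'(y)=0$ by Lemma 4 and (6).

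Now suppose $K\le s<\theta$. For large $n$,
$$
y+\mu\le sr+\sigma-3\eta+\mu<sr+\sigma-2\eta .
$$
If $\xi\ge\sigma-\eta$ and $G\ge s-\eta/R$, then $\xi+rG\ge sr+\sigma-2\eta$. Hence $\Pr(\xi+rG>y+\mu)\ge Q(s)$. By (3), $Q(s)\ge Q(\theta)\ge6C\kappa$ for large $n$. Lemma 1 and (6) now give
$$
T(y)\ge\frac{Q(s)-C\kappa}2\ge\frac5{12}Q(s)\ge2\bar\Phi(s)+C\kappa\ge T'(y).
$$
Thus $T'\le T$ on $[Kr_1,\infty)$, which proves (7) for $x\ge Kr_1$.

**Comparing the bulk.** Let $0\le x\le Kr_1$. For large $n$, the pair $(r,x)$ lies in the compact set
$$
\{(r,x):\ 0\le r\le R,\ \ 0\le x\le Kr+\sigma/2\}.
$$
On this set, consider the continuous function
$$
\Gamma(r,x)=\mathbb E(\xi+rG-x)_+-\mathbb E(rG-x)_+ .
$$
For $r>0$ it is positive, because $s\mapsto\mathbb E(s+rG-x)_+$ is strictly convex and $\xi$ is centered and non-constant. For $r=0$ it equals $\mathbb E(\xi-x)_+$, which is positive because $x\le\sigma/2$. Hence $\Gamma\ge c_0$ on the set, for a constant $c_0>0$.

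Choose a constant $Y\ge KR+1$ such that $\mathbb E(\xi+rG-Y)_+\le c_0/2$ for all $r\le R$. We know that $T\ge T'$ beyond $Y$. The third bound of Lemma 1 gives
$$
\begin{aligned}
\int_x^\infty(T-T')\,dy&\ge\int_x^Y\big[\Pr(\xi+rG>y+\mu)-\Pr(r_1G>y)\big]dy-2Y\sqrt{C\kappa}\\
&\ge\Gamma(r,x)-c_0/2-o(1)\ >\ 0 .
\end{aligned}
$$
The second line uses $\mu=o(1)$ and $r_1-r=o(1)$. This proves (7).

**Concluding the proof.** Inequality (7) says that $\sum_i(X_i'-x)_+\le\sum_i(X_i-x)_+$ for $x\ge0$. The same argument applies to $-X$ and $-X'$, since $-\xi$ has every property that we used. Both vectors sum to zero, and $(s-x)_+=(s-x)+(x-s)_+$. So the inequality also holds for $x<0$. Majorization gives the claim for $S$. ∎

### A.4 The pinball loss attains the threshold: proof of Theorem 2

Let $h=2/(\sigma\sqrt{1+\epsilon})$, so that $\sqrt{d/k}\le h\theta$. The number $\gamma$ is the midpoint of $h$ and $2/\sigma$. Therefore
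$$
2-\gamma\sigma=\sigma(\gamma-h)>0,\qquad \beta:=\gamma-1>0 .
$$
Note that $k\to\infty$ by (2). Let $J(w)=\frac1k\sum_i\ell_\tau(m_i(w))$. It is non-negative and piecewise linear, so it has a minimizer.

**Upper bounding the minimum.** The classifier $(\sigma,1,0)$ has margins $t_i+\sigma\ge1$ on $S$ and $t_i-\sigma\le1$ on $L$. By (4), its objective is $\beta\sigma+\sigma+o(1)$. So every minimizer satisfies
$$
J(w)\le\gamma\sigma+o(1). \tag{8}
$$

**Lower bounding the objective.** For any $w$, define
$$
\rho=\theta r,\qquad M=|a|+\rho,\qquad \Delta=u+a-\sigma|a|-\rho-1 .
$$
By (4),
$$
\bar m_S-1=\Delta+\sigma|a|+\rho+o(M),\qquad 1-\bar m_L\ge2+\Delta-2a+\sigma|a|+(1-h)\rho-o(M).
$$

For fixed $\eta>0$, the set
$$
\{(t,g):\ at+\langle v,g\rangle\le a-(\sigma-\eta)|a|-(\theta-1)r\}
$$
has probability at least $\pi(\eta)\bar\Phi(\theta-1)$. By (3) and Lemma 1, it contains at least $N\kappa$ samples of $S$. This remains true if $\eta\to0$ slowly enough. Hence at least $N\kappa$ margins in $S$ are at most $1+\Delta+o(M)$. Moreover $N\kappa/k\to\infty$, because $k\le d$.

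Use $\ell_\tau(m)\ge\tau(m-1)+(1-m)_+$ on $S$. On $L$, use $\ell_\tau(m)\ge(1-m)_+$ and Jensen's inequality. For every fixed $K>0$ we obtain
$$
J(w)\ge\beta(\Delta+\sigma|a|+\rho)+K(-\Delta)_++\big(2+\Delta-2a+\sigma|a|+(1-h)\rho\big)_+-o(M). \tag{9}
$$

**Concluding the proof.** Let $w$ be a minimizer. With $K=2\beta$, inequality (9) gives $J(w)\ge\beta(|\Delta|+\sigma|a|+\rho)-o(M)$. By (8), $\Delta$ and $M$ are therefore bounded. In particular, $r=\rho/\theta=o(1)$. Since $K$ is arbitrary, (8) and (9) also give $\Delta\ge-o(1)$.

Now drop the term with $K$ from (9), and use $s_+\ge s$ and $|a|\ge a$. Together with (8), this gives
$$
\gamma\Delta+(\gamma-h)\rho\le(2-\gamma\sigma)(a-1)+o(1).
$$
Divide by $\gamma-h$ and use $\Delta\ge-o(1)$ to get
$$
-o(1)\le\Delta+\rho\le\sigma(a-1)+o(1).
$$
So $a\ge1-o(1)$. Apart from noise, the smallest test margins in the two groups are
$$
\begin{aligned}
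a(1-\sigma)+u&=1+\Delta+\rho\ \ge\ 1-o(1),\\
a(1-\sigma)-u&=2a(1-\sigma)-1-\Delta-\rho\ \ge\ 1-2\sigma+(2-3\sigma)(a-1)-o(1).
\end{aligned}
$$
Both are at least $1-2\sigma-o(1)$. Since $\sigma<\frac12$ and $r=o(1)$, the accuracy is $1-o(1)$. ∎

### A.5 Truncation prevents memorization: proof of Theorem 3

The objective is continuous, non-negative and piecewise linear with finitely many pieces. So it has a minimizer. Let $w_0=(0,\frac1{1-\sigma},0)$, and let $w$ satisfy $\mathcal L_q(w)\le\mathcal L_q(w_0)$.

**The objective of the stable classifier.** All margins of $w_0$ are at least $1$, so all its losses are at most $\tau\omega$. The density of $t$ is bounded below. Hence each margin is at most $1+\omega/2$ with probability at least $4c\omega$, where $c>0$ depends only on the law of $t$. Since $n\omega\to\infty$, w.h.p. at least $3cn\omega$ losses are at most $\tau\omega/2$.

Take $C_1\ge\max\{A+1,10C\}/c$. Then $q\le cn\omega$, so at least $2cn\omega$ of these small losses survive trimming. Therefore
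$$
\mathcal L_q(w)\le\mathcal L_q(w_0)\le\tau\omega\,(n-q-cn\omega). \tag{10}
$$

**The margins of $w$ have a sharp edge.** The largest loss of $w$ is not discarded, and the right side of (10) is at most $\omega$. So every training margin of $w$ is at least $1-\omega$.

Inequality (10) also forces at least $cn\omega$ losses to be below $\tau\omega$. The corresponding margins are below $1+\omega$. At most $k=o(n\omega)$ of them belong to $L$, so they make up at least a fraction $c\omega/2\ge5C\kappa$ of $S$.

Let $F(x)=\Pr(u+at+rG<x)$ and $p=C\kappa$. Lemma 1 gives
$$
F(1-\omega)\le p,\qquad F(1+\omega)\ge2p. \tag{11}
$$

**A sharp edge forces small noise weights.** Suppose $r>0$. Shifting the mean of $G$ by $-2\omega/r$ changes the probability of $\{u+at+rG<1-\omega\}$ from $F(1-\omega)$ to $F(1+\omega)$. By the Neyman–Pearson lemma and (11),
$$
2p\le\Phi\big(\Phi^{-1}(p)+2\omega/r\big).
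$$
By (3), both $\Phi^{-1}(p)$ and $\Phi^{-1}(2p)$ lie in $[-\theta,0]$. On this interval, the Mills ratio bound gives $(\log\Phi)'\le1+\theta$. Hence
$$
\log2\le(1+\theta)\big(\Phi^{-1}(2p)-\Phi^{-1}(p)\big)\le(1+\theta)\,\frac{2\omega}r .
$$
So $r\le3\omega(1+\theta)$, which also holds if $r=0$. By (4) and the assumption on $k$,
$$
r\theta=O(\kappa\theta^2)=o(1),\qquad r\|\bar g_L\|=O\big(\kappa\theta\sqrt{d/k}\big)=o(1). \tag{12}
$$

**Concluding the proof.** Let $e=u+a-\sigma|a|$ be the smallest value of $u+at$. If $e>1+\omega+r\theta$, then $F(1+\omega)\le\bar\Phi(\theta)<2p$, contradicting (11). So $e\le1+o(1)$.

For fixed $\eta\in(0,1)$, the event $u+at+rG\le e+\eta|a|$ has probability at least $\pi(\eta)/2$, which exceeds $p$ for large $n$. By (11), $e+\eta|a|\ge1-\omega$. Averaging the leftover margins and using (12) gives
$$
1-\omega\le\bar m_L\le a+\sigma|a|-u+o(1)=2a-e+o(1).
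$$
Adding the last two inequalities gives $2a+\eta|a|\ge2-o(1)$. Since $\eta$ is arbitrary, $a\ge1-o(1)$.

Apart from noise, every leftover test margin is therefore at least
$$
a(1-\sigma)-u=2a(1-\sigma)-e\ge1-2\sigma-o(1).
$$
As $r=o(1)$, the leftover accuracy is $1-o(1)$. By (11), the accuracy on the shortcut group is at least $1-p$. ∎

### A.6 Lower bounds for general MARG-CTRL losses

**Proof of Proposition 1.** Normalize so that $\ell(b)=0$. By Lemma 3, there is a fixed $\eta>0$ such that every $\epsilon$-good $w$ has at most $n/2$ margins in $[b(1-\eta),b(1+\eta)]$. Its total loss is then at least
$$
\tfrac n2\min\{\ell(b(1-\eta)),\ \ell(b(1+\eta))\},
$$
which is a positive constant times $n$. The total loss of $(b,0,0)$ is $k\,\ell(-b)=o(n)$. ∎

**Proof of Theorem 4.** The assumption on $k$ gives $\theta\sqrt{k/d}\le\sqrt2\,\kappa$, so Lemma 4 applies. Consider the blind classifier $w^\circ=(1,0,2v^\circ)$. Its margins equal $1$ on $L$ and lie in $[1-3\kappa,1+3\kappa]$ on $S$.

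Take $A=50C_2$. By Lemma 3, an interval that excludes $0$ and whose endpoints have absolute log-ratio at most $49\kappa$ contains fewer than $q$ margins of $w$.

*(a)* Take $q$ samples on which $w$ has the smallest losses. Let $I$ be the smallest closed interval containing their margins. The sublevel sets of $\ell$ are intervals. So on $I$, the loss is at most the $q$-th smallest loss of $w$.

If $0\in I$, take $w'=0$. Otherwise, the endpoints of $I$ have absolute log-ratio greater than $49\kappa$, which exceeds $\log\frac{1+3\kappa}{1-3\kappa}$. So a real multiple $w'$ of $w^\circ$ has all its margins in $I$.

*(b)* Normalize so that $\ell(b)=0$, and let
$$
\Lambda=\min\{\ell(b(1-20\kappa)),\ \ell(b(1+20\kappa))\}.
$$
For large $n$, we have $\log\frac{1+20\kappa}{1-20\kappa}\le49\kappa$ and $q\le n/2$. So at least half the margins of $w$ lie outside $[b(1-20\kappa),b(1+20\kappa)]$, and $\mathcal L_0(w)\ge n\Lambda/2$.

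By convexity, $\ell\le\Lambda/2$ on at least one of the intervals $[b(1-10\kappa),b]$ and $[b,b(1+10\kappa)]$. With the matching sign, all margins of $w'=b(1\pm5\kappa)\,w^\circ$ lie in that interval. Hence $\mathcal L_0(w')\le n\Lambda/2\le\mathcal L_0(w)$. ∎
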